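# The resolution limit of sparse recovery under dictionary mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far an arbitrary decoder can improve on the average case conditions of Pali, Ruetz and Schnass for Thresholding and OMP under dictionary mismatch. As in their model, the support is uniform of size $S$, the signs are random, and the coefficients are placed arbitrarily within the support. Consider a large tight frame with $K\ge 2d$ atoms and coherence $\mu=O(d^{-1/2})$, where $\mu\log K$ and $\mu^2S\log K$ are small, and noiseless signals whose $\ell\le S/2$ non-zero coefficients $c_1\ge\dots\ge c_\ell$ are known up to a factor 2. Under mismatch $\nu$, the size that $c_\ell$ needs for recovery is, within a factor $O(\log^{3/2}K)$,**
$$\min_m\ \big\{(1+m\mu)\,\nu\|c\|_2+\mu\|c_{>m}\|_2\big\}.$$
**The choices $m=0$ and $m=\ell$ give the known terms for Thresholding and OMP. For fast decay, no decoder avoids the amplification of the mismatch by $1+\ell\mu$. For slow decay, Thresholding is nearly optimal once $\nu\ge1/\ell$. A convex programme attains the limit, and for intermediate decay it can improve polynomially on both conditions.**

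***Index Terms*—sparse approximation; dictionary mismatch; minimax lower bound; average case analysis; Orthogonal Matching Pursuit; Thresholding**

## I. Introduction

In sparse approximation we are given a dictionary $\Psi=(\psi_1,\dots,\psi_K)\in\mathbb R^{d\times K}$ of unit norm atoms and a signal $y$, and we look for the few atoms that make up $y$. Thresholding returns the atoms with the largest $|\langle\psi_k,y\rangle|$. Orthogonal Matching Pursuit (OMP) [2] selects one atom at a time, and before each choice it projects the earlier ones out of the signal. Average case guarantees for both appear in [3]–[5].

In dictionary learning, $y$ is generated by a dictionary $\Phi$ of which $\Psi$ is only an estimate. Pali, Ruetz and Schnass [1] study this case. Let $\mu$ be the coherence of $\Psi$, let $\nu$ bound the inner products between atoms and perturbations, and let $c_1\ge c_2\ge\dots$ be the coefficient sizes. For incoherent $\Psi$ of small norm and no noise, they show that Thresholding finds $\ell$ correct atoms with high probability if
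$$c_\ell\gtrsim(\mu+\nu)\|c\|_2\sqrt{\log K},\tag{1}$$
and that OMP does so if
$$c_\ell\gtrsim(1+\ell\mu)\,\nu\|c\|_2\sqrt{\log K}\quad\text{and}\quad \mu\max_{i\le\ell}\frac{\|c_{\ge i}\|_1+\sqrt\ell\,\|c_{\ge i}\|_2}{c_i}\lesssim1.\tag{2}$$
Their evidence for tightness is numerical. The factor $1+\ell\mu$ can be almost as large as $\sqrt d$. It comes from a worst case bound on a projection, so one might expect a better algorithm to need only $c_\ell\gtrsim\nu\|c\|_2\sqrt{\log K}$.

Earlier results do not decide this. Worst case guarantees for perturbed matrices are given in [6], [7]. Lower bounds for randomly perturbed matrices are given in [8], [9], and for OMP with an exact dictionary and Gaussian noise in [10]. The closest converse is that of Chen, Li, Tian and Zhu [11]. They show that sup-norm recovery needs quadratically many measurements when signal and noise are chosen adversarially, but not when they are oblivious. A bias of order sparsity times coherence also limits inference in sparse regression [12], [13]. In the model of [1], however, the perturbation is fixed before the support is drawn, and the signs are random.

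**Contribution:** We prove a lower bound for all decoders (Theorem 1). It holds for every large dictionary of small norm and coherence with $\mu^2S\le1$, and for every sequence with $\ell\le S/2$ non-zero coefficients known up to a factor 2. It uses the freedom, present in [1], to place the coefficients within the random support. We then give a convex decoder that needs no decay assumption when $\mu^2S\log K$ is small (Theorem 2). For tight frames with $K\ge2d$ and $\mu=O(d^{-1/2})$, such as the Dirac-DCT dictionary used in [1], the two bounds match in the noiseless case up to a factor $O(\log^{3/2}K)$.

## II. Notation and setting

Let $\Psi$ span $\mathbb R^d$ and have coherence $\mu=\max_{i\ne j}|\langle\psi_i,\psi_j\rangle|>0$. We write $H=\Psi^\top\Psi-\mathbb I$, $L=\log K$ and $c_{>m}=(c_{m+1},\dots,c_S)$. As in [1], we assume for some $n\ge2$ that
$$\mu\le\frac1{4nL}\quad\text{and}\quad\|\Psi\|_{2,2}^2\le\frac{K}{16ne^2SL}.\tag{3}$$
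By [14, Theorem 3.1], a uniformly random set $I$ of size $S$ then satisfies $\|H_{II}\|_{2,2}\le1/2$ except with probability $216K^{1-n}$. Since $\|\Psi\|_{2,2}^2\ge K/d$, (3) also gives $SL\le d/200$.

**Definition 1** (Signal model)**.** *A dictionary $\Phi$ is a $\nu$-perturbation of $\Psi$ if $\phi_j=\alpha_j\psi_j+z_j$ with $\alpha_j\in[3/4,5/4]$ and $|\langle\psi_i,z_j\rangle|\le\nu$ for all $i,j$. It is strict if this holds with all $\alpha_j=1$.*

*Fix a non-increasing, non-negative reference sequence $c=(c_1,\dots,c_S)\neq0$. An instance of $\mathcal M(c,\nu)$ consists of a $\nu$-perturbation $\Phi$, a non-increasing sequence $c'$ with $c_i/2\le c_i'\le2c_i$, and a bijection $p=p_I:I\to\{1,\dots,S\}$ for each set $I$ of size $S$. Its signals are*
$$y=\sum_{j\in I}x_j\phi_j+\eta,\qquad x_j=\sigma_jc'_{p(j)},$$
*where $I$ is uniform, the $\sigma_j$ are Rademacher signs, $\eta\sim N(0,\rho^2\mathbb I)$, and all of these are independent.*

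A decoder knows $\Psi$, $c$, $\nu$ and $\rho$, and it may be randomised. It *succeeds* if it returns $\ell$ indices $j\in I$ with $|x_j|\ge c'_\ell/2$.

The perturbations in [1] are the strict ones. Strictness forces $\|z_j\|_2^2\le2\nu$, so we allow the factors $\alpha_j$ in order to include the random perturbations of their experiments. These factors only rescale the coefficients, and they change (1) and (2) by constants.

The lower bound needs a measure of redundancy. Let $\mu_*$ be the largest number for which every atom can be written as
$$\mu_*\psi_k=\frac1K\sum_{j}t_{kj}\psi_j\quad\text{with}\quad|t_{kj}|\le1,\ t_{kk}=0.\tag{4}$$
Taking the inner product with $\psi_k$ gives $\mu_*\le\mu$. With $F=\Psi\Psi^\top$, (4) also gives $\mu_*\|F^{-1/2}\psi_k\|_2\le K^{-1/2}$. Since $\sum_k\|F^{-1/2}\psi_k\|_2^2=d$, it follows that $\mu_*\le d^{-1/2}$.

For a tight frame, the choice $t_{kj}=H_{kj}/\mu$ yields
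$$\mu_*\ge\frac{K-d}{Kd\mu}.\tag{5}$$
So $\mu_*\asymp\mu$ if $K\ge2d$ and $\mu=O(d^{-1/2})$. For the Dirac-DCT dictionary, $\mu_*\ge\mu/4$.

Finally, we define
$$\tau_\mu(c,\nu)=\min_{0\le m\le S}\big\{(1+m\mu)\,\nu\|c\|_2+\mu\|c_{>m}\|_2\big\}.$$

## III. Main results

We start with the lower bound.

**Theorem 1.** *For every $q\in(0,1)$ there are $\kappa>0$ and $K_0$ with the following property. Let $\Psi$ satisfy (3), $\mu^2S\le1$ and $K\ge K_0$. Let $0<\nu\le1$ and $\rho\ge0$, and let $c$ have exactly $\ell\le S/2$ non-zero entries. If*
$$c_\ell\le\frac{\kappa\,\tau_{\mu_*}(c,\nu)}{\log K},\tag{6}$$
*then for every decoder there is an instance of $\mathcal M(c,\nu)$ on which it succeeds with probability at most $q$. If $\nu\le1/d$, the perturbation can be chosen strict.*

*Proof.* We perturb all atoms along one vector $z$. This vector contains small multiples of the active atoms and large multiples of a few decoy atoms. By (4), the two parts nearly cancel in every inner product with an atom, so the perturbation is admissible. In the signal, the first part disappears into the unknown coefficients and the decoys remain. A Gaussian component of $z$ hides which atoms were used, which allows the support to be random.

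A decoder can add noise itself, so we may take $\rho=0$. We normalise $\|c\|_2=1$ and write $\tau=\tau_{\mu_*}(c,\nu)$. Let $\beta>0$ be small, and set
$$R=\lceil\beta^{-4}\rceil,\qquad\kappa=\frac{\beta^3}{8R},\qquad\nu_0=\min\{\nu,d^{-1/2},1/L\}.$$
Below, $C$ denotes absolute constants, and $K$ is large in terms of $\beta$.

**Step 1: weights.** We claim that there are $\theta_0\in[0,\beta^2\nu/L]$ and $\theta_1,\dots,\theta_{\ell-1}\in[0,\beta^2\nu_0/L]$ with
$$\sum_{i=1}^{\ell-1}\frac{\theta_i^2}{c_i^2}\le\frac{\beta^4}{L^2}\quad\text{and}\quad\Xi:=\theta_0+\mu_*\sum_{i=1}^{\ell-1}\theta_i=\frac{2Rc_\ell}\beta.\tag{7}$$
By (6) it suffices to achieve $\Xi\ge\beta^2\tau/(4L)$ and then scale down.

If $\nu_0<\nu$, then $\mu_*\le\nu$ and $\tau\le2\nu$, so $\theta_0$ alone is enough.

Now let $\nu_0=\nu$. If $\sum_{i<\ell}\nu^2/c_i^2\le1$, put $\vartheta_i=\nu$ for all $i<\ell$. Otherwise put $\vartheta_i=\min\{\nu,c_i^2/\Lambda\}$, with $\Lambda$ chosen so that $\sum_{i<\ell}\vartheta_i^2/c_i^2=1$. Let $\Sigma=\sum_{i<\ell}\vartheta_i$, and let $m$ be the number of $i$ with $\vartheta_i=\nu$.

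In the second case $1=\sum\vartheta_i^2/c_i^2\le\Sigma/\Lambda$, and so $\sum_{m<i<\ell}c_i^2\le\Lambda\Sigma\le\Sigma^2$. In both cases, therefore, $m\nu+\|c_{>m}\|_2\le2\Sigma+c_\ell$. Since $\mu_*c_\ell\le\tau/2$, this gives $\nu+\mu_*\Sigma\ge\tau/4$. We take $\theta_0=\beta^2\nu/L$ and $\theta_i=\beta^2\vartheta_i/L$.

**Step 2: a random perturbation.** We draw the following independently:

- a uniform tuple $J=(j_1,\dots,j_\ell)$ of distinct indices, and signs $\sigma_1,\dots,\sigma_\ell$;
- uniform indices $k_1,\dots,k_R$, and uniform numbers $\xi_1,\dots,\xi_R\in[-1,1]$;
- a vector $g\sim N(0,\mathbb I_d)$;
- numbers $\omega_1,\dots,\omega_K\in[-1,1]$ with density $f_0(\omega)=\cos^2(\pi\omega/2)$;
- numbers $\gamma_1,\dots,\gamma_\ell$ with density $f(\gamma)\propto\exp(-12L(|\gamma|-\frac14)_+)$.

Note that $f\le2$. Put $v=\frac1R\sum_r\xi_r\psi_{k_r}$ and $t_j=\frac1R\sum_r\xi_rt_{k_rj}$. Then $|t_j|\le1$ and, by (4), $\frac1K\sum_jt_j\psi_j=\mu_*v$. With $\varsigma=\beta\nu_0/\sqrt L$, define
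$$z=\varsigma g+\sum_{i=1}^{\ell-1}\theta_it_{j_i}\psi_{j_i}-\Xi v,\qquad\alpha_j=\frac1{\|\psi_j+\omega_jz\|_2},\qquad c_i'=\frac{c_ie^{\gamma_i}}{\alpha_{j_i}}.\tag{8}$$
Set $\phi_j=\alpha_j(\psi_j+\omega_jz)$ and $y=\sum_{i\le\ell}\sigma_ic_i'\phi_{j_i}$. We call the resulting law $\mathbb P$.

To bound $z$, write $z=\varsigma g+w-\theta_0v$ with $w=\sum_{i=1}^{\ell-1}\theta_i(t_{j_i}\psi_{j_i}-\mu_*v)$. Let $\bar\theta=\beta^2\nu_0/L$. Given the $k_r$ and $\xi_r$, the number $\langle\psi_k,w\rangle$ differs by at most $\bar\theta$ from the centred version of $\sum_i\theta_it_{j_i}H_{kj_i}$. Samples without replacement are negatively associated [15], so Hoeffding's inequality applies to this sum. It bounds the centred sum by $3\mu\bar\theta\sqrt{\ell L}\le3\bar\theta\sqrt L$ except with probability $2K^{-9/2}$.

Together with standard tail bounds, this shows that the event
$$\mathcal G=\Big\{\|\Psi^\top w\|_\infty\le4\bar\theta\sqrt L,\ \ \|\Psi^\top g\|_\infty\le3\sqrt L,\ \ \|g\|_2\le2\sqrt d,\ \ \max_i|\gamma_i|\le\tfrac12\Big\}$$
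fails with probability at most $(\ell+3)K^{-3}\le K^{-2}$. On $\mathcal G$ we have $\|w\|_2^2\le2\ell\bar\theta\,\|\Psi^\top w\|_\infty\le\varsigma^2d$, and hence
$$\|\Psi^\top z\|_\infty\le C\beta(\nu_0+\nu/L),\qquad\|z\|_2\le C\beta\min\{1,\nu\sqrt d\}/\sqrt L.$$
Consequently $|\alpha_j-1|\le C\beta/L$, and $|\alpha_j-1|\le C\beta\nu$ if $\nu\le1/d$.

For small $\beta$, then, $\Phi$ is a $\nu$-perturbation on $\mathcal G$, and it is strict if $\nu\le1/d$. Moreover $c_i/2\le c_i'\le2c_i$, and these bounds survive sorting $c'$.

**Step 3: realising $\mathbb P$ in the model.** In (8) the dictionary depends on $J$, whereas the model draws the support after the dictionary is fixed. Let $\Theta=((k_r,\xi_r)_r,\omega,z,c')$, which determines $\Phi$ and $c'$. The conditional probability of $J$ given $\Theta$ is proportional to
$$\exp(-\|g\|_2^2/2)\prod_if(\gamma_i),$$
where $g$ and $\gamma$ are computed from $(\Theta,J)$ by (8).

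Suppose we replace $j_i$ by an unused index $j$. Then $\gamma_i$ changes by $\log(\alpha_j/\alpha_{j_i})$. For $i<\ell$, the vector $g$ changes by $(\theta_i/\varsigma)(t_{j_i}\psi_{j_i}-t_j\psi_j)$, where $\theta_i/\varsigma\le\beta/\sqrt L$. Since $\log f$ is $12L$-Lipschitz, on $\mathcal G$ the weight changes by a factor in $[e^{-C\beta},e^{C\beta}]$. So on $\mathcal G$ the law of $j_i$, given $\Theta$ and all other entries of $J$, is bounded by $B/K$. Here $B=1+C\beta$, with $C$ large enough that $B(K-\ell)\ge K$.

Let $\pi_i$ be the law of $j_i$ given $\Theta,j_1,\dots,j_{i-1}$. It is an average of the laws just considered, so by convexity
$$\mathbb E\sum_j\big(\pi_i(j)-B/K\big)_+\le\mathbb P(\mathcal G^c)\le K^{-2}.$$
Moving the excess mass to other unused indices gives laws $\pi_i'\le B/K$. Drawing $j_1,\dots,j_\ell$ from these instead changes the law of $(\Theta,J)$ by at most $\ell K^{-2}$ in total variation.

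We generate these draws by rejection sampling. Take independent uniform proposals, independent of $\Theta$. While looking for $j_i$, accept a proposal $j$ with probability $K\pi_i'(j)/B$. The expected number of rejections is $(B-1)\ell$, so $2\ell\le S$ proposals suffice except with probability $C\beta$.

Let $I$ consist of the first $S$ distinct proposals. Then $I$ is uniform and independent of $\Theta$. If $J\subset I$, place $c'_i$ on $j_i$ and zeros elsewhere. Otherwise place the coefficients arbitrarily. Given $\Theta$, this is a randomised choice of $p_I$ that ignores the signs, so it is a mixture of deterministic choices.

Thus $\mathbb P$ is within $C\beta+2/K$ of a mixture of instances of $\mathcal M(c,\nu)$. Success means that the output $\hat I(y)$ equals $J$ as a set. It remains to bound $\mathbb P(\hat I(y)=J)$.

**Step 4: the active part of $z$ is invisible.** Let $u_i=\sigma_ic_ie^{\gamma_i}$, $s_i=\omega_{j_i}u_i$ and $s=\sum_is_i$. Let $b_i=\theta_it_{j_i}$ for $i<\ell$, and $b_\ell=0$. Then
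$$y=\sum_{i\le\ell}(u_i+sb_i)\psi_{j_i}+s\varsigma g-s\Xi v.$$
Condition on $J$, $g$ and the $k_r,\xi_r$. The pairs $(u_i,s_i)$ are independent, with densities
$$P_i(u_i,s_i)=\frac{f(\log(|u_i|/c_i))\,f_0(s_i/u_i)}{2u_i^2}.$$
The scores
$$X_i=\partial_{u_i}\log P_i=\frac1{u_i}\Big(\frac{f'}{f}(\gamma_i)-2-\omega_{j_i}\frac{f_0'}{f_0}(\omega_{j_i})\Big)$$
are independent and centred. Since $|f'/f|\le12L$ and $\int f_0'^2/f_0=\pi^2$, we have $\mathbb EX_i^2\le CL^2/c_i^2$. Also $\mathbb Es^2\le C$.

The shift $u\mapsto u+sb$ leaves the $s_i$ fixed and preserves volume. Integrating the derivative of $\prod_iP_i$ along the shift shows that it changes the law of $(u_i,s_i)_i$ in total variation by at most
$$\mathbb E\Big|s\sum_ib_iX_i\Big|\le CL\Big(\sum_{i=1}^{\ell-1}\theta_i^2/c_i^2\Big)^{1/2}\le C\beta.$$
Here we used Cauchy–Schwarz and (7). At this cost we may replace $y$ by
$$y_0=\sum_{i<\ell}u_i\psi_{j_i}+s\varsigma g+\sum_{r=0}^Ra_r\psi_{k_r},$$
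where $k_0=j_\ell$, $a_0=u_\ell$, and $a_r=-s\Xi\xi_r/R$ for $r\ge1$. Given $u$ and $s$, the numbers $a_1,\dots,a_R$ are independent and uniform on $[-W,W]$, where $W=2|s|c_\ell/\beta$ by (7).

**Step 5: the last atom looks like a decoy.** Let $\mathcal E$ be the event that $j_1,\dots,j_{\ell-1},k_0,\dots,k_R$ are distinct, that $\max_i|\gamma_i|\le1/2$, and that $\beta\le|s|\le1/\beta$.

Given $u$ with $\max_i|\gamma_i|\le1/2$, the variable $s$ is log-concave with variance at least $1/C$. A log-concave density of variance $V$ is bounded by $V^{-1/2}$ [16], so the conditional density of $s$ is at most $C$. Since $R(\ell+R)/K\to0$, we obtain $\mathbb P(\mathcal E^c)\le C\beta$.

Define a second law $\mathbb Q$ as follows. The $\ell+R$ indices are uniform and distinct. The variables $u_1,\dots,u_{\ell-1}$ and $g$ are as before. The variable $s$ is independent and uniform on $\{\beta\le|s|\le1/\beta\}$. Given all these, $a_0,\dots,a_R$ are independent and uniform on $[-W,W]$.

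On $\mathcal E$ we have $|a_0|\le2c_\ell\le W\le2c_\ell/\beta^2$, and the $\mathbb P$-density of $a_0$ is at most $C/c_\ell$. Hence, on $\mathcal E$,
$$\frac{d\mathbb P}{d\mathbb Q}\le\frac C\beta\cdot\frac C{\beta^2}.$$
Under $\mathbb Q$ the pairs $(k_r,a_r)$, $0\le r\le R$, are exchangeable, and $y_0$ is symmetric in them. So $\mathbb Q(\hat I(y_0)=J)\le1/(R+1)$, and
$$\mathbb P(\hat I(y_0)=J)\le C\beta+C\beta^{-3}/R\le C\beta.$$
By Steps 3 and 4, some instance has success probability at most $C\beta$. Choosing $\beta$ with $C\beta\le q$ completes the proof. □

The zeros in $c$ are a convenience. If $\rho>0$, they can be replaced by positive values below $c'_\ell/2$ with sum at most $q\rho$. This changes the success probability by at most $q$.

We now turn to a decoder that attains the bound. For $\lambda>0$, let $\operatorname{sh}$ be the odd function with
$$\operatorname{sh}(t)=\begin{cases}0,&0\le t\le\lambda,\\(t-\lambda)^2/(2\lambda),&\lambda\le t\le2\lambda,\\t-3\lambda/2,&t\ge2\lambda.\end{cases}$$
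It is the proximal map of the even convex penalty $P_\lambda$ with $P_\lambda(0)=0$ and with derivative $\lambda+\sqrt{2\lambda t}-t$ on $(0,\lambda/2]$ and $3\lambda/2$ beyond. The decoder computes
$$\hat x\in\arg\min_x\ \tfrac12\|y-\Psi x\|_2^2+\sum_jP_\lambda(x_j),\qquad b=\hat x+\Psi^\top(y-\Psi\hat x),\tag{9}$$
and returns the $\ell$ largest entries of $b$ in absolute value.

This is a smoothed version of the debiased Lasso, see [13]. For very large $\lambda$ it reduces to Thresholding. The proof below solves a restricted problem and then checks optimality, as in [17].

**Theorem 2.** *Let $\Psi$ satisfy (3) and $\mu^2S\le10^{-6}/(nL)$. For any reference sequence $c$, any $\nu>0$ and any $\rho\ge0$, set*
$$T=\tau_\mu(c,\nu)+\rho,\qquad M=\min\Big\{S,\frac T{\mu\nu\|c\|_2}\Big\},\qquad\lambda=\frac T{\mu\sqrt M}.$$
*On every instance of $\mathcal M(c,\nu)$, except with probability $222K^{1-n}$, the vector in (9) satisfies*
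$$\max_j|b_j-\alpha_jx_j|\le200\,T\sqrt{n\log K},$$
*where $x_j=0$ for $j\notin I$. On this event the decoder succeeds for every $\ell\le S$ with $c_\ell\ge6400\,T\sqrt{n\log K}$.*

*Proof.* Fix $I$ with $\|H_{II}\|_{2,2}\le1/2$. Put $u_j=\alpha_jx_j$ and $Z=(z_1,\dots,z_K)$, so that $y=\Psi u+Zx+\eta$. Let
$$A=\{j:|u_j|>\lambda/2\},\qquad a=|A|,\qquad\zeta_j=\min\{2|u_j|,3\lambda\}.$$
None of these depends on the signs.

The minimiser $m$ in $\tau_\mu(c,\nu)$ satisfies $m\le M$ and $\|c_{>m}\|_2\le\lambda\sqrt M$. Since $|u_j|\le\frac52c_{p(j)}$, we get
$$a\le26M,\qquad\lambda\sqrt a\le\|\zeta\|_2\le6\lambda\sqrt M=6T/\mu.\tag{10}$$

Let $\operatorname{sh}_A$ apply $\operatorname{sh}$ on $A$ and set all other entries to zero. For $h\in\mathbb R^K$ consider the equation
$$e=H\big(u-\operatorname{sh}_A(u+e)\big)+h.\tag{11}$$
On $A$ the right hand side is a $\frac12$-contraction, so there is a unique solution $e(\sigma,h)$. Subtracting two such equations, first on $A$ and then at index $k$, gives
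$$|e_k(\sigma,h)-e_k(\sigma,h')|\le|h_k-h_k'|+2\mu\sqrt a\,\|(h-h')_A\|_2.\tag{12}$$

**Dependence on the signs.** Fix $\sigma$ and $h$. Let $\Delta^i$ be the change in $e$ when $\sigma_i$ is flipped, for $i\in I$, and put $V^2=\max_k\sum_i(\Delta^i_k)^2$. We show that $V\le30T$.

The function $t-\operatorname{sh}(t)$ is 1-Lipschitz and bounded by $3\lambda/2$. Therefore
$$\Delta^i=H\big(w_i\mathbf 1_i-\operatorname{sh}_A(u+e+\Delta^i)+\operatorname{sh}_A(u+e)\big)$$
for some $|w_i|\le\zeta_i$, where $\mathbf 1_i$ is the $i$th unit vector. Restricting to $A$ gives $\|\Delta^i_A\|_2\le2\mu\sqrt a\,\zeta_i\le6\lambda\mu\sqrt a$.

Let $D$ be the diagonal matrix with entries $\operatorname{sh}'(u_j+e_j)\in[0,1]$, $j\in A$. It does not depend on $i$. Since $\operatorname{sh}'$ is $1/\lambda$-Lipschitz, Taylor expansion gives
$$\Delta^i=G(w_i\mathbf 1_i+r^i),\qquad G=H-H_{\cdot A}D(\mathbb I+H_{AA}D)^{-1}H_{A\cdot},$$
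where $r^i$ is supported on $A$ and $|r^i_j|\le(\Delta^i_j)^2/(2\lambda)$.

Each row of $G-H$, restricted to $I$, has norm at most $\mu\sqrt a\cdot2\cdot\frac12$. Using (10), we obtain
$$\Big(\sum_{i\in I}G_{ki}^2\zeta_i^2\Big)^{1/2}\le\mu\|\zeta\|_2+3\lambda\mu\sqrt a\le4\mu\|\zeta\|_2,\qquad\|G_{kA}\|_2\le2\mu\sqrt a.$$
For the remainder, Cauchy–Schwarz yields
$$\sum_i(Gr^i)_k^2\le\sum_i\frac{\|\Delta^i_A\|_2^2}{4\lambda^2}\sum_{j\in A}G_{kj}^2(\Delta^i_j)^2\le36\mu^4a^2V^2.$$
So $V\le4\mu\|\zeta\|_2+6\mu^2aV$. Since $\mu^2a\le\mu^2S\le1/30$, this gives $V\le5\mu\|\zeta\|_2\le30T$.

**Concentration.** Suppose a function of independent signs has squared one-flip differences that always sum to at most $V^2$. Then it deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/V^2)$ [18, Theorem 5.3]. Thus every $e_k(\sigma,\Psi^\top\eta)$ is within $30T\sqrt{nL}$ of its mean over $\sigma$, except with total probability $2K^{1-n}$.

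This mean is an odd function of $\eta$, because $e(-\sigma,-h)=-e(\sigma,h)$. By (12) it is 2-Lipschitz in $\eta$. Gaussian concentration bounds it by $2\rho\sqrt{2nL}$ for all $k$, except with probability $2K^{1-n}$.

By Hoeffding's inequality, $\|\Psi^\top Zx\|_\infty\le2\nu\|c\|_2\sqrt{2nL}$ except with probability $2K^{1-n}$. By (12) and (10), adding $\Psi^\top Zx$ to $h$ changes each $e_k$ by at most
$$(1+2a\mu)\cdot2\nu\|c\|_2\sqrt{2nL}\le150T\sqrt{nL}.$$
For $h=\Psi^\top(Zx+\eta)$ we therefore have $\|e\|_\infty\le200T\sqrt{nL}\le\lambda/5$.

**Optimality.** Put $b=u+e$. Outside $A$ we have $|b_k|<\lambda$, so $\operatorname{sh}_A(b)=\operatorname{sh}(b)$. Equation (11) becomes $b=\Psi^\top y-H\operatorname{sh}(b)$, which is the optimality condition for $\hat x=\operatorname{sh}(b)$ in (9).

All minimisers have the same residual, and its inner products with atoms outside $A$ are smaller than $\lambda$ in absolute value. So all minimisers vanish outside $A$, and they coincide because $\Psi_A$ is injective.

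Finally, if $c_\ell\ge6400T\sqrt{nL}$, then $\|e\|_\infty\le c_\ell'/16$. At least $\ell$ entries of $b$ then have size at least $\frac{11}{16}c'_\ell$, and each such entry has $|x_j|\ge c'_\ell/2$. □

## IV. Comparison with OMP and Thresholding

Let $\Psi$ be a tight frame with $K\ge2d$ and $\mu=O(d^{-1/2})$ that meets the assumptions of both theorems. Let $\rho=0$ and $\|c\|_2=1$, and let $c$ have an even number $\ell\le S/2$ of non-zero entries. By (5), the theorems locate the recovery threshold at $c_\ell\approx\tau:=\tau_\mu(c,\nu)$, within a factor $O(\log^{3/2}K)$ for fixed $n$ and $q$. Separating the cases $m\le\ell/2$ and $m>\ell/2$ gives
$$\tau\ge\nu+\mu\min\{\ell\nu/2,\ \|c_{>\ell/2}\|_2\}.\tag{13}$$

*Slow decay.* Suppose $\|c_{>\ell/2}\|_2\ge1/2$, as for many equal coefficients followed by one smaller coefficient. Then
$$\tau\asymp\nu+\mu\min\{1,\ell\nu\}.$$
For $\nu\ge1/\ell$, no decoder improves on the Thresholding condition (1) by more than logarithmic factors. When $\ell\gg\sqrt d$, this happens long before $\nu$ reaches $\mu$. The hard perturbations have $\|\phi_j-\psi_j\|_2\lesssim\nu\sqrt{d/L}$, which is the size of a random perturbation with parameter $\nu$. For $\nu\ll1/\ell$ and $\ell\mu\gg1$, the decay condition in (2) fails, and Theorem 2 improves on (1) by a factor of order $1/(\ell\nu)$.

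*Fast decay.* Let $c_i\propto2^{-i}$ for $i\le\ell$, with $\ell\ge1/\mu$. The decay condition in (2) holds, and $\|c_{>\ell/2}\|_2\ge2^{\ell/2-1}c_\ell$. By (13), for large $K$, Theorem 1 applies whenever $c_\ell\lesssim(1+\ell\mu)\nu/L$. So the mismatch term in (2), including the factor $1+\ell\mu$, is optimal among all decoders up to logarithmic factors. The critical $\nu$ is below $1/d$, so this holds for the strict perturbations of [1]. Gaussian noise, in contrast, enters Theorem 2 without amplification, as it does for OMP under decay in [4].

*Intermediate decay.* Let $c_i\propto1/i$ for $i\le\ell$. If $\nu^{-2/3}\le\ell/2$, the best $m$ is of order $\nu^{-2/3}$, and $\tau\asymp\nu+\mu\nu^{1/3}$. For the Dirac-DCT dictionary with $S=2\ell\asymp d^{9/10}$, the largest tolerable mismatch is therefore $d^{-6/5}$ up to logarithmic factors. Here (1) fails for every $\nu$, and the first condition in (2) alone requires $\nu\lesssim d^{-13/10}$.

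For OMP itself, the amplification can occur even with $\ell=S$ and a uniformly random placement.

**Example.** Let $K=d$ and $\mu=(2d-2)^{-1/2}\le1/2$, and let $0<\nu\le\mu$. Write $\mathbf 1=\sum_{j<d}\mathbf 1_j$ and set
$$\psi_j=\mathbf 1_j\ \ (j<d),\qquad\psi_d=\mu\mathbf 1+\frac{\mathbf 1_d}{\sqrt2},\qquad z=\frac\nu2\big(\mathbf 1-\sqrt{d-1}\,\mathbf 1_d\big).$$
Then $\|\Psi\|_{2,2}^2\le2$ and $z\perp\psi_d$. The normalised vectors $\psi_j+z$, $j<d$, together with $\psi_d$ form a $\nu$-perturbation.

Take $c'=c$ and $\rho=0$. If $d\notin I$, the signal is proportional to $\Psi x+sz$ with $s=\sum_jx_j$. Suppose that OMP's first $S-1$ choices are correct. The remaining atom then has a residual correlation $r$ with $|r|\le c_S+|s|\nu/2$, while $\psi_d$ has correlation $\mu r-\mu Ss\nu/2$. So OMP fails if $\mu S\ge4$ and $\mu S|s|\nu>8c_S$.

By the Paley–Zygmund inequality, $|s|\ge\|c\|_2/2$ with probability at least $3/16$. Thus, for every placement, OMP fails with probability at least $\frac3{16}(1-S/d)$ if $\mu S\ge4$ and $c_S<\mu S\nu\|c\|_2/16$. For $\nu=\mu$ and coefficients in $[1,2]$, this covers all $S\ge16d^{2/3}$, whereas (1) holds up to $S\asymp d/\log d$.

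## V. Discussion

For redundant tight frames of near-optimal coherence, the Thresholding and OMP terms of [1] are the two ends of one family. Each large coefficient can be left in the signal, where it causes interference, or removed, which costs $\mu\nu\|c\|_2$. Under the assumptions of Section IV, the best such trade-off is the limit for all decoders, up to a factor $O(\log^{3/2}K)$.

Theorem 1 relies on a placement that is correlated with the perturbation. The correlation is weak: in Step 3 each active atom is drawn with conditional probability at most $(1+C\beta)/K$. We do not determine the limit for all decoders when the placement is exactly uniform, or when $\mu_*\ll\mu$. It also remains to close the logarithmic gap and to choose $\lambda$ without prior knowledge of $c$ and $\nu$.
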